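# A SHORT PROOF OF A CORRECTED FRITZ JOHN CONDITION FOR SET-VALUED PROBLEMS WITH PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Fritz John condition of Khanh and Luu for the problem $\min F(x,u)$, s.t. $G(x,u)\cap(-M)\ne\emptyset$, $0\in P(x,u)$, under their assumptions and three further conditions which their argument uses tacitly. These concern nonempty values of $P$, the common domain of the derivatives, and regularity at the optimal parameter. Examples show that none of the three can be dropped. In particular, the theorem is false as printed.

*Key words and phrases.* Fritz John and Kuhn-Tucker conditions, multifunction, Clarke derivative, convexlikeness, Lusternik theorem.

## 1. Introduction

In many extremal problems the data are smooth in a state variable and have a convexity property in a parameter. The basic multiplier rule for this situation is due to Ioffe and Tihomirov [3]; see [1], [2] for later general treatments. Khanh and Luu carried it over to set-valued objectives and inequality constraints in [5], and to inclusion constraints in [6].

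This note simplifies the proof of the main result of [6], its Theorem 1. That statement cannot be proved literally, since it has counterexamples (Section 3). We obtain its entire conclusion after adding conditions (a)–(c) of Section 2, on which the proof in [6] also relies. The simplification comes from separating a different convex set, built from those values of the data which persist when the state is moved.

Let $X,Y,Z,W$ be real Banach spaces and $U$ a nonempty set. Let $K\subset Y$ and $M\subset Z$ be convex cones which contain $0$ and have interior points. For multifunctions $F,G,P$ from $X\times U$ to $Y,Z,W$, consider

$$(\tilde P)\qquad \min F(x,u),\qquad G(x,u)\cap(-M)\neq\emptyset,\qquad 0\in P(x,u).$$

Fix a feasible pair $(x_0,u_0)$ and points $f_0\in F(x_0,u_0)$, $g_0\in G(x_0,u_0)\cap(-M)$. We call $(x_0,u_0;f_0)$ a *local weak minimum* if $F(x,u)-f_0$ misses $-\operatorname{int}K$ for every feasible $(x,u)$ with $x$ in some neighborhood of $x_0$. The dual cones are denoted by $K^*$ and $M^*$, and
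$$M_0^*=\{\mu\in M^*:\langle\mu,g_0\rangle=0\}.$$

Let $\mathcal F:X\rightsquigarrow Y$ and $z_0=(x_0,f_0)\in\operatorname{gr}\mathcal F$. The graph of the *Clarke derivative* $D\mathcal F(x_0;f_0)$ consists of the $d\in X\times Y$ with the following property: whenever $z_n\to z_0$ in $\operatorname{gr}\mathcal F$ and $t_n\to0^+$, there are $d_n\to d$ with $z_n+t_nd_n\in\operatorname{gr}\mathcal F$. This graph is a closed convex cone.

We write $F',G',P'$ for the Clarke derivatives of $F(\cdot,u_0)$, $G(\cdot,u_0)$, $P(\cdot,u_0)$ at $(x_0,f_0)$, $(x_0,g_0)$, $(x_0,0)$, and put
$$L=P'(X),\qquad \Omega=\operatorname{dom}F'\cap\operatorname{dom}G'\cap\operatorname{dom}P'.$$
The following notions are taken from [5], [6].

**Definition 1.** $\mathcal F$ is *uniformly $K$-differentiable* at $(x_0,f_0)$ if, for each $v\in\operatorname{dom}D\mathcal F(x_0;f_0)$ and each neighborhood $V$ of $0$ in $Y$,
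$$t^{-1}\big(\mathcal F(x_0+t\tilde v)-f_0\big)-D\mathcal F(x_0;f_0)v\subset V-K$$
for all $\tilde v$ near $v$ and all small $t>0$.

**Definition 2.** Let $\emptyset\neq A\subset\mathcal F(x_0)$. Then $\mathcal F$ is *$K$-strongly lower semicontinuous* ($K$-s.l.s.c.) *with $A$* at $x_0$ if, given a neighborhood $V$ of $0$ in $Y$, every $x$ near $x_0$ admits $f_x\in\mathcal F(x)$ with $f_x-A\subset V-K$.

**Definition 3.** $(F,G,P)(x,\cdot)$ is *$K\times M\times\{0\}$-convexlike* if the set
$$\bigcup_{u\in U}(F(x,u)+K)\times(G(x,u)+M)\times P(x,u)$$
is convex.

A map is called *smooth* at a point if it is Fréchet differentiable nearby and its derivative is continuous at that point. A *smooth section* of $P(\cdot,u)$ through $w\in P(x_0,u)$ is a map $p$, smooth at $x_0$, such that $p(x_0)=w$ and $p(x)\in P(x,u)$ for all $x\in\operatorname{dom}P(\cdot,u)$ near $x_0$.

Apart from the separation theorem, we use two classical facts about Banach spaces.

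*Lusternik theorem* [3, §0.2]. Let $\Phi$ be smooth at $z_0$, with $\Phi(z_0)=0$ and $\Phi'(z_0)$ onto. If $\Phi'(z_0)d=0$, then $\Phi$ has zeros $z_t=z_0+td+o(t)$ as $t\to0^+$.

*Open mapping theorem for cones* ([8]; see also [4, Theorem 1.2]). If a bounded linear operator maps a closed convex cone $\Gamma$ onto a Banach space, then there is $k>0$ such that each $w$ in that space has a preimage in $\Gamma$ of norm at most $k\|w\|$.

## 2. Necessary optimality conditions

The assumptions of [6, Theorem 1] are the following.

$(i_1)$ $L$ is a subspace of finite codimension. Whenever $w'\in P'(v)$, there is a smooth section $p$ of $P(\cdot,u_0)$ through $0$ with $p'(x_0)X=L$ and $p'(x_0)v=w'$.

$(i_2)$ For $u\neq u_0$, $P(\cdot,u)$ has a smooth section through each point of $P(x_0,u)$.

$(ii)$ $F(\cdot,u_0)$ is uniformly $K$-differentiable at $(x_0,f_0)$, and $G(\cdot,u_0)$ is uniformly $M$-differentiable at $(x_0,g_0)$.

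$(iii)$ For $u\ne u_0$, $F(\cdot,u)$ is $K$-s.l.s.c. with $F(x_0,u)$ and $G(\cdot,u)$ is $M$-s.l.s.c. with $G(x_0,u)$ at $x_0$. For $u=u_0$ the same holds with the sets $\{f_0\}$ and $\{g_0\}$.

$(iv)$ $(F,G,P)(x,\cdot)$ is $K\times M\times\{0\}$-convexlike for all $x$ near $x_0$.

Here are the three additional conditions.

(a) If $P(x_0,u)\neq\emptyset$, then $P(x,u)\ne\emptyset$ for all $x$ near $x_0$.

(b) $P'(\Omega)$ contains a closed subspace $L_0$ of finite codimension in $W$.

(c) $(i_2)$ and the first sentence of $(iii)$ hold for $u=u_0$ as well.

**Remark 1.** The proof in [6] uses (a) to reach its formula (19). It uses (b), with $L_0=L$, when it writes $X$ for $\Omega$. It uses (c) when it applies $(i_2)$ and $(iii)$ to parameters which may equal $u_0$.

Condition (b) is automatic if $\dim W<\infty$. It is also automatic if $F'$ and $G'$ are defined on all of $\operatorname{dom}P'$, because $L$, being an operator range of finite codimension, is closed. Condition (c) is automatic if $F,G,P$ are single-valued at the one point $(x_0,u_0)$.

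**Theorem 1.** *Assume $(i_1)$–$(iv)$,* (a) *and* (b)*. If $(x_0,u_0;f_0)$ is a local weak minimum of $(\tilde P)$, then there is a nonzero $(\lambda,\mu,\nu)\in K^*\times M_0^*\times W^*$ such that*
$$\langle\lambda,F'(v)+f-f_0\rangle+\langle\mu,G'(v)+g-g_0\rangle+\langle\nu,P'(v)+w\rangle\subset\mathbb R_+\quad\text{for all }v\in X, \tag{1}$$
*both for $(f,g,w)=(f_0,g_0,0)$ and for every $(f,g,w)\in(F,G,P)(x_0,u)$ with $u\neq u_0$.*

*If* (c) *also holds, the restriction $u\neq u_0$ can be removed. This is the full conclusion of* [6, Theorem 1].

*Proof.* Let $E=Y\times Z$ and $Q=K\times M$. Write $a\le b$ if $b-a\in Q$, and $a<b$ if $b-a\in\operatorname{int}Q$. Put
$$H(x,u)=(F(x,u)-f_0)\times G(x,u),\qquad H'(v)=F'(v)\times G'(v),$$
$$S(x)=\bigcup_{u\in U}(H(x,u)+Q)\times P(x,u).$$
By $(iv)$ and minimality, for all $x$ near $x_0$,
$$S(x)\text{ is convex and contains no point }(a,0)\text{ with }a<0. \tag{2}$$

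Define
$$R=\{(a,q(x_0)):\ q\text{ is smooth at }x_0\text{ and }(a,q(x))\in S(x)\text{ for all }x\text{ near }x_0\},$$
$$T=\bigcup_{v\in X}H'(v)\times P'(v),\qquad C=R+T.$$
The set $R$ is convex by (2), and $R+(Q\times\{0\})\subset R$. Since $T$ is a convex cone, $C$ is convex. Every triple $(f,g,w)$ for which (1) is asserted satisfies
$$\big((f-f_0,g)+e,\ w\big)\in R\quad\text{for all }e>0. \tag{3}$$
Indeed, semicontinuity gives $(f-f_0,g)+e\in H(x,u)+Q$ for $x$ near $x_0$, and by (a) a smooth section of $P(\cdot,u)$ through $w$ serves as $q$. In particular, $R\neq\emptyset$.

*Step 1: $0\notin\operatorname{int}C$.* Suppose otherwise. Choose $a<0$ and vectors $w_1,\dots,w_m$, $m\geq1$, which have sum zero and span $W$ modulo $L$. After scaling them down, all the points $(a,w_i)$ lie in $C$. Thus
$$(a,w_i)=(a_i,q_i(x_0))+\tau_i,$$
with $\tau_i\in T$ and $a_i,q_i$ as in the definition of $R$. The sum of the $\tau_i$ is a point $(h',w')\in H'(v)\times P'(v)$ for some $v$, and
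$$h'+\sum a_i<0,\qquad w'+\sum q_i(x_0)=0,\qquad q_i(x_0)\in w_i+L. \tag{4}$$

Take the section $p$ which $(i_1)$ provides for $v$ and $w'$. For $\alpha\in\mathbb R^m$ set
$$\Phi(x,\alpha)=\Big(1-\sum\alpha_i\Big)p(x)+\sum\alpha_iq_i(x).$$
Then $\Phi(x_0,0)=0$, and the derivative of $\Phi$ at this point is
$$(x,\alpha)\mapsto p'(x_0)x+\sum\alpha_iq_i(x_0).$$
By (4) it is onto and vanishes at $(v,1,\dots,1)$. The Lusternik theorem gives
$$x_t=x_0+tv+o(t),\qquad \alpha_i(t)=t+o(t),\qquad \Phi(x_t,\alpha(t))=0.$$

Fix $b>h'$ with $b+\sum a_i<0$, and let $t>0$ be small. The set $H(x_t,u_0)$ is nonempty by $(iii)$. By $(ii)$, each of its elements $h$ satisfies $h\le(0,g_0)+tb\le tb$. Hence $S(x_t)$ contains $(tb,p(x_t))$, as well as the points $(a_i,q_i(x_t))$. Their convex combination with weights $1-\sum\alpha_i(t)$ and $\alpha_i(t)$ is
$$\Big(t\big(b+\sum a_i\big)+o(t),\ 0\Big).$$
For small $t$ this contradicts (2).

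*Step 2: some nonzero continuous linear functional is nonnegative on $C$.* By (b), the closed convex cone
$$\{(v,h',w):h'\in H'(v),\ w\in P'(v)\}\cap(X\times E\times L_0)$$
projects onto $L_0$. By the open mapping theorem, each $w\in L_0$ therefore has a companion $h'$ with $(h',w)\in T$ and $\|h'\|\le k\|w\|$. Fix $e>0$. If $(b,w)\in E\times L_0$ is near $(e,0)$, then $b-h'\in Q$, so $(b,w)\in T+(Q\times\{0\})$. Adding a point of $R$, we see that $C$ contains a nonempty relatively open subset $O$ of a closed affine subspace $A$ of finite codimension.

Choose such $O$ and $A$ with the least possible codimension. Then $C\subset A$. Otherwise the open segments joining $O$ to a point $c\in C\setminus A$ would fill a relatively open subset of $\operatorname{aff}(A\cup\{c\})$, which has smaller codimension. If $A=E\times W$, then $C$ has interior points, and Step 1 lets us separate $0$ from $C$. If not, take a nonzero continuous linear functional which is constant on $A$, and adjust its sign.

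*Step 3: the multipliers.* Write this functional as $(\lambda,\mu,\nu)$ and apply it to the sum of the point (3) and a point of $T$. Replacing $e$ by $se$ and letting $s\to\infty$ shows that $(\lambda,\mu)$ is nonnegative on $\operatorname{int}Q$. Hence $\lambda\in K^*$ and $\mu\in M^*$. Letting $s\to0^+$ gives
$$\langle\lambda,F'(v)+f-f_0\rangle+\langle\mu,G'(v)+g\rangle+\langle\nu,P'(v)+w\rangle\subset\mathbb R_+ .$$
The triple $(f_0,g_0,0)$ and the point $0\in T$ yield $\langle\mu,g_0\rangle\geq0$. Since $g_0\in-M$, we have $\langle\mu,g_0\rangle=0$, and (1) follows. □

The Kuhn-Tucker form [6, Theorem 2] follows in the usual way, provided the Slater direction is taken in $\Omega$. Let $M_0^{**}=\{z\in Z:\langle\mu,z\rangle\ge0\text{ for all }\mu\in M_0^*\}$.

**Theorem 2.** *Let all the assumptions of Theorem 1 hold, including* (c)*. Suppose that $L+P(x_0,U)$ is a neighborhood of $0$ and $P'(\Omega)=L$. Suppose also that there are $v\in\Omega$, $u\in U$, $g'\in G'(v)$, $w'\in P'(v)$, $g\in G(x_0,u)$ and $w\in P(x_0,u)$ with*
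$$g'+g-g_0\in-\operatorname{int}M_0^{**},\qquad w'+w=0.$$
*Then $\lambda\ne0$.*

*Proof.* Suppose $\lambda=0$. Then (1) gives $\langle\mu,g'+g-g_0\rangle\ge0$. A nonzero $\mu\in M_0^*$ is positive on $\operatorname{int}M_0^{**}$, so $\mu=0$. Now (1) makes $\nu$ nonnegative on $L+P(x_0,U)$. Hence $\nu=0$, a contradiction. □

**Remark 2.** Problem $(P)$ of [6] has the constraint $G(x,u)\subset-M$ instead. Both theorems hold for it if $G$ has nonempty values and the convexlikeness is strong with respect to $G$. The latter means that each convex combination $(y,z,w)$ of values of $(F,G,P)(x,\cdot)$ admits $u$ with
$$y\in F(x,u)+K,\qquad G(x,u)\subset z-M,\qquad w\in P(x,u).$$
Under these conditions a local weak minimum of $(P)$ again gives (2), which was our only use of minimality.

## 3. Examples

Each example below satisfies $(i_1)$–$(iv)$ and two of the conditions (a)–(c), yet the conclusion of [6, Theorem 1] fails. Throughout, $Y=Z=\mathbb R$, $K=M=\mathbb R_+$, $x_0=0$ and $f_0=0$.

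We use the following rule. If $\operatorname{gr}\mathcal F$ is a cone containing $0$, with closure $\Gamma$, then
$$\operatorname{gr}D\mathcal F(0;0)=\{d:\Gamma+d\subset\Gamma\}. \tag{5}$$
For "$\subset$", test the definition with $z_n=t_nz$, where $z\in\operatorname{gr}\mathcal F$. For "$\supset$", approximate $z_n+t_nd\in\Gamma$ within $t_n^2$ by a point of the graph.

**Example 1** (Condition (a) cannot be dropped). Let $X=\mathbb R^2$, with points $x=(s,r)$, and let $W=\mathbb R$, $U=\{u_0\}$. Put $F(x)=\{s\}$ and $G(x)=\{-1\}$. Let $P(x)=\emptyset$ if $s<0$ and $r=0$, and $P(x)=\{r\}$ otherwise. The feasible set is $\mathbb R_+\times\{0\}$, so the origin is a minimum.

By (5), $P'(s,r)=\{r\}$, and $p(s,r)=r$ is the section required in $(i_1)$. The remaining assumptions, (b) and (c) are immediate. Since $g_0=-1$, we have $\mu=0$. Then (1) reads $\lambda s+\nu r\geq0$ on $\mathbb R^2$, so $\lambda=\nu=0$.

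**Example 2** (Condition (b) cannot be dropped). Let $X=W=\mathbb R\times\ell^1$, $u_0=0$, and
$$U=\Big\{(s,y)\in X:\sum n^2|y_n|\le s\Big\}.$$
This is a convex cone with empty interior. Define
$$\varphi(s,y)=\sqrt{\max\{s,0\}\,\|y\|}\ \text{ on }X,\qquad \psi(s,y)=\sum ny_n\ \text{ on }U.$$
The Cauchy-Schwarz inequality gives $|\psi|\le\varphi$ on $U$. Let $\Theta(x)=\{\varphi(x)\}$ for $x\in U$ and $\Theta(x)=[0,\varphi(x)]$ otherwise. Put
$$F(x,u)=\Theta(x)+\psi(u),\qquad G(x,u)=\{-1\},\qquad P(x,u)=\{x-u\}.$$
A feasible pair has $x=u\in U$ and objective value $\varphi(u)+\psi(u)\ge0$. So the origin is a minimum.

The graph of $\Theta$ is a cone with closure $\Gamma=\{(x,r):0\le r\le\varphi(x)\}$. Suppose that translation by $((\sigma,\eta),\rho)$ maps $\Gamma$ into itself. Translating the origin gives $\rho\ge0$. Translating $((1,-\eta),\sqrt{\|\eta\|})$ gives $\sqrt{\|\eta\|}+\rho\le0$. Thus $\eta=0$ and $\rho=0$, and the admissible $\sigma$ are then exactly the nonnegative ones. By (5), $F'$ equals $\{0\}$ on $\mathbb R_+\times\{0\}$ and is empty elsewhere.

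The function $\varphi$ is continuous, positively homogeneous and zero on this ray, which gives $(ii)$ and $(iii)$. Assumption $(iv)$ holds because $U$ and $\Theta(x)$ are convex and $\psi$ is linear. Assumptions $(i_1)$, $(i_2)$, (a) and (c) are clear.

Again $\mu=0$, and (1) implies
$$\lambda\psi(u)+\langle\nu,(\sigma,0)-u\rangle\geq0\qquad(\sigma\geq0,\ u\in U\setminus\{0\}).$$
Taking $u=(1,0)$ with $\sigma=0$ and $\sigma=2$ gives $\langle\nu,(1,0)\rangle=0$. Let $e_n$ be the unit vectors of $\ell^1$. Taking $u=(n^2,\pm e_n)$ gives $\langle\nu,(0,e_n)\rangle=\lambda n$ for every $n$. Since $\nu$ is bounded, $\lambda=0$, and then $\nu=0$.

**Example 3** (Condition (c) cannot be dropped). Take $X,W,U$ as in Example 1, and put
$$F(x)=\{s\},\qquad P(x)=\{r\},\qquad G(x)=\{-s\}\ \text{ for }x\neq0,\qquad G(0)=\{0,-1\},$$
with $g_0=0$. The origin is again a minimum. The additional point of the graph of $G$ is isolated, so $G'(s,r)=\{-s\}$.

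The set $G(x)$ has largest element $-s$, which gives $(ii)$ and $(iii)$. The set $G(x)+\mathbb R_+$ is a half-line, which gives $(iv)$. Assumptions $(i_1)$, $(i_2)$, (a) and (b) are clear. With $g=0$, (1) forces $\lambda=\mu$ and $\nu=0$. With $g=-1$ and $v=0$ it would force $\mu=0$ as well.

## 4. Final remarks

The combination of separation with the Lusternik theorem goes back to [3]. The vectors with zero sum and the form of $\Phi$ are adapted from [3], [6]. Separation of sets of finite codimension is familiar from infinite-dimensional control theory [7]. Obtaining $\langle\mu,g_0\rangle=0$ from the separating inequality is the usual device of convex programming.

The savings over [6] are the following.

- Semicontinuity and the sections in $(i_2)$ are used once, in (3). The set $R$ then reduces the estimates (13)–(21) of [6] to one convex combination.
- The same points $(a,w_i)$ supply both descent and surjectivity, so no second family of variations with a small weight is needed.
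- The constraint $G$ is not centered at $g_0$. Objective and constraint are therefore treated together, and the proof of Theorem 1 needs neither the bidual cone nor weak* compactness.

The interior-point property, for which [6] refers to another paper, is replaced by Step 2, proved above. Condition (b) is used only there. Theorems 1′ and 3 of [6], which rest on other notions of convexlikeness, are not treated in this note.
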